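\documentclass[a4paper,11pt,oneside]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,bm,indentfirst}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\gw}{\bm\nabla_{\!\mathrm w}}
\newcommand{\gr}{\bm\nabla}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\we}{\widetilde}
\newcommand{\wh}{\widehat}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\begin{document}
\title{\Large\bf A two-level algorithm for weak Galerkin methods, uniform in the mesh size, the degree and the coefficient jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper reduces the weak Galerkin (WG) systems based on Raviart-Thomas and Brezzi-Douglas-Marini elements of any degree $k$ to graph Laplacians of proportional size. The mesh is any shape-regular conforming triangulation in two or three dimensions. The diffusion tensor must be comparable to a scalar constant on each element, but its jumps between elements are arbitrary. We prove that a two-point finite volume scheme on a subgrid, with the $L^2$ projection as prolongation, gives a condition number bounded independently of the mesh size, of $k$ and of the jumps, with no logarithmic factor. For piecewise constant tensors, a system with $N$ unknowns can then be solved to relative accuracy $\mathrm{tol}$ in an expected number of $O(N\log^cN\,\log(1/\mathrm{tol}))$ exact arithmetic operations, uniformly in all three parameters. The main tool is a degree-uniform lifting of WG functions whose value on a face depends only on the data on that face.
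\end{abstract}

\section{Introduction}
We are concerned with the diffusion problem
\begin{equation}\label{eq_problem}
-\dv(\bm a\gr u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
posed in a bounded polyhedron $\Omega\subset\mathbb R^d$, $d=2,3$, with $f\in L^2(\Omega)$ and a symmetric positive definite tensor $\bm a$.

The weak Galerkin (WG) method of Wang and Ye \cite{WY} approximates $u$ by independent polynomials in the elements and on the faces. It computes their gradient in a local Raviart-Thomas (RT) or Brezzi-Douglas-Marini (BDM) space of degree $k$. For piecewise constant $\bm a$ it coincides with the hybridized mixed method \cite{AB}; see \cite[Remark 2.1]{LX}.

Li and Xie \cite{LX} combined a smoother with a correction in the conforming linear space, and proved convergence independent of the mesh size without elliptic regularity. Related multigrid and multilevel methods are studied in \cite{CWWY,CDGT,GT,LX2}. The constants in this theory depend on $k$ and on the contrast of $\bm a$. For low order nonconforming and discontinuous methods, jumps are known to produce small eigenvalues that a conforming correction does not remove \cite{AHZZ}.

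Dependence on the degree has been attacked in two ways. The first is domain decomposition. It gives polylogarithmic bounds for hybrid methods on tetrahedra \cite{SL}, and uniform bounds for conforming methods if vertex patches are used \cite{SMPZ}. S.~Li and Zheng \cite{LZ1,LZ2} recently obtained vertex patch preconditioners for conforming and interior penalty methods that are also uniform in the contrast, under conditions on the arrangement of the coefficients along chains of elements. All these methods need high order local solves, whose cost per unknown grows like a power of $k$.

The second way is low-order-refined preconditioning \cite{Orszag}, which is well understood on tensor product elements \cite{PKD}. On triangles, Chalmers and Warburton \cite{CW} observed that an enriched low order space is helpful, and Pazner \cite{Pazner} proved degree-uniform bounds by using collapsed coordinates and a fictitious space. The latter is the closest earlier work. For three-dimensional computations see \cite{Khurana}. We know of no published degree-uniform bound of this kind on tetrahedra, even for $\bm a=\bm I$.

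The present paper removes the dependence on the mesh size, the degree and the jumps simultaneously, and does so without patch problems. We keep the prolongation of \cite{LX}, the $L^2$ projection on elements and faces, and change the auxiliary space to the piecewise constants on a subgrid with $(2k+2d)^d$ cells per element. The auxiliary matrix is a graph Laplacian with at most $2d+1$ entries per row. For shape-regular meshes, and for $\bm a$ comparable to a scalar constant on each element, the preconditioned system has a uniformly bounded condition number (Theorems \ref{thm_equiv} and \ref{thm_conv}). No quasi-uniformity, mesh hierarchy, elliptic regularity or quasi-monotonicity is needed. For piecewise constant $\bm a$, the Laplacian solver of Spielman and Teng \cite{ST} then yields a solver whose expected arithmetic cost is nearly linear in the total number of unknowns, however large $k$ is (Theorem \ref{thm_cost}). The idea of passing from finite elements to Laplacian solvers is due to Boman, Hendrickson and Vavasis \cite{BHV}, whose constants depend on the degree.

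The analysis rests on the fictitious space principle \cite{Nep,Xu}. Every WG function must be the projection of a subgrid function of comparable energy. To allow arbitrary jumps we prove this element by element, with values on each face that are chosen without looking at either neighbour (Theorem \ref{thm_lift}). The difficulty lies at the edges of a tetrahedron. There a polynomial of degree $k$ resolves distances to the edge that range from $k^{-2}$ to $k^{-1}$, depending on its degree along the edge, while the subgrid couples all these modes down to $k^{-2}$. We fill the gap by an inversion of the distance variable, with a different radius for each mode.

Section \ref{sec_wg} fixes the notation and recalls the WG methods. Section \ref{sec_lift} constructs the lifting. Section \ref{sec_alg} defines the algorithm and proves its convergence, and Section \ref{sec_cost} counts operations. Two technical lemmas are proved in the appendices.

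\section{Weak Galerkin finite element method}\label{sec_wg}
\subsection{Preliminaries and notations}
We write $(\cdot,\cdot)_D$ and $\langle\cdot,\cdot\rangle_D$ for $L^2$ products over volumes and faces, and $\norm{\cdot}_D$ for the $L^2$ norm. The norm and seminorm of $H^s(D)$ are $\norm{\cdot}_{s,D}$ and $|\cdot|_{s,D}$; for $s=1/2$ we use the Gagliardo seminorm. The space $P_j(D)$ consists of the polynomials of total degree at most $j$.

Let $\mathcal T_h$ be a shape-regular conforming simplicial mesh of $\Omega$, with faces $\mathcal F_h$ and element diameters $h_T$.
\begin{assumption}\label{assum}
There are $\Lambda\ge1$ and numbers $a_T>0$ such that $a_T\bm I\le\bm a\le\Lambda a_T\bm I$ almost everywhere in each $T\in\mathcal T_h$.
\end{assumption}
\noindent No relation between different $a_T$ is assumed. The constants hidden in $\lesssim$, $\gtrsim$ and $\sim$ depend at most on $d$ and on the shape regularity. We set
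\[
\nu:=k+1,\qquad \varepsilon:=\nu^{-2}.
\]

Let $\wh T$ be the unit simplex, with barycentric coordinates $\lambda_i=x_i$ $(1\le i\le d)$ and $\lambda_0$, and faces $F_i=\{\lambda_i=0\}$. Let $\wh F$ be the unit simplex of dimension $d-1$. Number the mesh vertices once and for all. We identify each element with $\wh T$, and each face with $\wh F$, by the affine map that preserves the order of the vertices.

The collapsed coordinates $t\in(0,1)^d$ of $\wh T$ (see \cite{Dubiner,KS}) are defined by
\[
\lambda_i=t_ir_i,\qquad r_i:=\prod_{l>i}(1-t_l),\qquad 1\le i\le d.
\]
The face $F_i$ is $\{t_i=0\}$ for $i\geq1$, and $F_0$ is $\{t_1=1\}$. On each face the remaining $d-1$ variables are the collapsed coordinates of $\wh F$. Hence two neighbouring elements induce the same coordinates on their common face.

The Jacobian matrix of $t\mapsto x$ is $B\,\mathrm{diag}(r_i)$, where $B$ is unit triangular with polynomial entries. Its determinant is $J=\prod_l(1-t_l)^{l-1}$. With $\partial_i:=\partial/\partial t_i$ we obtain
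\begin{equation}\label{eq_grad}
\norm{\gr w}_{\wh T}^2\sim\sum_{i=1}^d\int_{(0,1)^d}\gamma_i|\partial_iw|^2\,dt,\qquad \gamma_i:=J/r_i^2=:\prod_l(1-t_l)^{\beta_{il}}.
\end{equation}
Explicitly, $\gamma_1=(1-t_2)^{-1}$, $\gamma_2=1-t_2$ and, for $d=3$, $\gamma_3=(1-t_2)(1-t_3)^2$. We shall also need
\begin{equation}\label{eq_box}
\int_{(0,1)^d}w^2\,dt\lesssim\norm{w}_{1,\wh T}^2,\qquad
\int_{(0,1)^{d-1}}z^2\,dt\lesssim\norm{z}_{1/2,\wh F}^2 .
\end{equation}
The first bound follows from \eqref{eq_grad} and Hardy's inequality $\int_0^1g^2\lesssim\int_0^1(1-t)^2(g^2+g'^2)$, applied in $t_2$ and then in $t_3$. The second is trivial for $d=2$. For $d=3$ it follows by extension from the fractional Hardy inequality $\int_{\mathbb R^2}z^2/|x|\lesssim|z|^2_{1/2,\mathbb R^2}$ \cite{Herbst}, centred at the collapsed vertex.

\subsection{Weak Galerkin formulations}
As in \cite{LX,WY}, the local spaces are of one of two types:
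\begin{description}
\item[Type 1.] $V(T)=P_k(T)$ and $\bm W(T)=[P_k(T)]^d+\bm xP_k(T)$, with $k\ge0$.
\item[Type 2.] $V(T)=P_{k-1}(T)$ and $\bm W(T)=[P_k(T)]^d$, with $k\ge1$.
\end{description}
In both cases $M(\partial T)$ consists of the functions that lie in $P_k(F)$ on each face $F$ of $T$. The $L^2$ projections onto $V(T)$, $P_k(F)$ and $M(\partial T)$ are denoted by $\Pi_T$, $\Pi_F$ and $\Pi_\partial$. For $(v,\mu)\in L^2(T)\times L^2(\partial T)$ the weak gradient $\gw(v,\mu)\in\bm W(T)$ is given by
\begin{equation}\label{eq_gw}
(\gw(v,\mu),\bm q)_T=-(v,\dv\bm q)_T+\langle\mu,\bm q\cdot\bm n\rangle_{\partial T},\quad\forall\bm q\in\bm W(T).
\end{equation}
Let $V_h:=\prod_TV(T)$, let $M_h^0$ be the subspace of $\prod_{F\in\mathcal F_h}P_k(F)$ with zero values on $\partial\Omega$, and put $X_h:=V_h\times M_h^0$. The WG solution $U_h\in X_h$ satisfies
\begin{equation}\label{eq_wg}
a_h(U_h,Z):=(\bm a\gw U_h,\gw Z)_\Omega=b_h(Z):=(f,v)_\Omega,\quad\forall Z=(v,\mu)\in X_h .
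\end{equation}
We write $\norm{\cdot}_{a}$ for the energy norm, and $N:=\dim X_h\sim\nu^d\,\#\mathcal T_h$.

The Piola transformation maps $\bm W(\wh T)$ onto $\bm W(T)$ and preserves the right side of \eqref{eq_gw}. Taking suprema over $\bm q$ gives
\begin{equation}\label{eq_scale}
\norm{\gw(v,\mu)}_T^2\sim h_T^{d-2}\norm{\gw(\wh v,\wh\mu)}_{\wh T}^2 .
\end{equation}
Since $\dv\bm q\in V(T)$ and $\bm q\cdot\bm n\in M(\partial T)$, we have
\begin{equation}\label{eq_comm}
\gw(\Pi_Tw,\Pi_\partial z)=\gw(w,z).
\end{equation}
Green's formula and the inverse trace inequality $\norm{\bm q}_{\partial\wh T}\lesssim\nu\norm{\bm q}_{\wh T}$ \cite{WH} show that
\begin{equation}\label{eq_soft}
\norm{\gw(w,z)}_{\wh T}\lesssim\norm{\gr w}_{\wh T}+\nu\norm{z-w}_{\partial\wh T},\quad\forall (w,z)\in H^1(\wh T)\times L^2(\partial\wh T).
\end{equation}

\section{Face-local liftings of WG functions}\label{sec_lift}
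In this section $T=\wh T$, and norms on a face are computed on $\wh F$. Our aim is a converse of \eqref{eq_soft} in which $z|_F$ depends only on $\mu|_F$.

For a set $\Gamma$ of faces, let $H_\Gamma$ consist of the functions in $H^1(T)$ that vanish on the faces not in $\Gamma$. In the next two lemmas $\Gamma$ is empty, or contains all faces, or (for $d=3$) is a single face. The first lemma is known.

\begin{lem}\label{lem_ev}
Let $p\in P_k(T)$ and $\varphi_F\in P_k(F)$ for $F\in\Gamma$. Suppose that $\bm\sigma\in[L^2(T)]^d$ satisfies
\begin{equation}\label{eq_data}
(\bm\sigma,\gr w)_T=-(p,w)_T+\sum_{F\in\Gamma}\langle\varphi_F,w\rangle_F,\quad\forall w\in H_\Gamma .
\end{equation}
Then there is $\bm q\in[P_k(T)]^d+\bm xP_k(T)$ with $\dv\bm q=p$, $\bm q\cdot\bm n=\varphi_F$ on each $F\in\Gamma$, and $\norm{\bm q}_T\lesssim\norm{\bm\sigma}_T$.
\end{lem}
For $d=3$ this is \cite[Lemma A.3]{EV}, which builds on \cite{CM,DGS}. For $d=2$ see \cite{BPS} together with \cite{CM}. We use it in the following dual form.

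\begin{lem}\label{lem_dual}
Let $(v,\mu)\in V(T)\times M(\partial T)$, with $\mu=0$ on the faces not in $\Gamma$. Then there is $w\in H_\Gamma$ with $\Pi_Tw=v$, $\Pi_\partial w=\mu$ and $\norm{\gr w}_T\lesssim\norm{\gw(v,\mu)}_T$.
\end{lem}
\begin{proof}
Consider all data $(p,\varphi)$ with $p\in V(T)$. If $\Gamma$ contains all faces, require $\int_Tp=\int_{\partial T}\varphi$ and work modulo constants. Let $w_{p,\varphi}\in H_\Gamma$ be the function whose gradient satisfies \eqref{eq_data}, and take $\bm q$ from Lemma \ref{lem_ev}. Then $\bm q\in\bm W(T)$ for both types, because an RT field with divergence in $P_{k-1}$ lies in $[P_k]^d$. Hence
\[
\Big|-(p,v)_T+\sum_{F\in\Gamma}\langle\varphi_F,\mu\rangle_F\Big|=|(\gw(v,\mu),\bm q)_T|\lesssim\norm{\gw(v,\mu)}_T\norm{\gr w_{p,\varphi}}_T .
\]
The expression on the left thus defines a bounded functional on the space of all $w_{p,\varphi}$. Its Riesz representative $w$ obeys the required bound, and $-(p,w-v)_T+\sum_{F\in\Gamma}\langle\varphi_F,w-\mu\rangle_F=0$ for all data. This gives the two identities, after a constant is added to $w$ if $\Gamma$ contains all faces.
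\end{proof}

A \emph{ridge} of a face $F$ is an edge of $F$ if $d=3$, and an endpoint if $d=2$. If $\lambda_e$ is the barycentric coordinate of $F$ that vanishes on the ridge $e$, we put
\[
\norm{z}_e^2:=\int_F\frac{z^2}{\lambda_e+\varepsilon}.
\]
Functions on two faces $F_i$ and $F_l$ with common ridge $e$ are compared through the map that exchanges $\lambda_i$ and $\lambda_l$. This gives a meaning to $\norm{z_i-z_l}_e$.

The parallel segments that join corresponding points of $F_i$ and $F_l$ fill $T$. On each of them $\lambda_i+\lambda_l$ is constant and proportional to the length. Integration along these segments gives, for $w\in H^1(T)$,
\begin{equation}\label{eq_seg}
\norm{w|_{F_i}-w|_{F_l}}_e\lesssim\norm{\gr w}_T,\qquad
\norm{\frac{w}{\lambda_i+\lambda_l+\varepsilon}}_T\lesssim\norm{w|_{F_i}}_e+\norm{\gr w}_T .
\end{equation}

\begin{lem}\label{lem_glue}
Let $z\in L^2(\partial T)$ with $z_i:=z|_{F_i}\in H^{1/2}(F_i)$. Then there is $w\in H^1(T)$ with
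\[
\norm{w}_{1,T}+\nu\norm{z-w}_{\partial T}\lesssim G:=\sum_i\norm{z_i}_{1/2,F_i}+\sum_{i<l}\norm{z_i-z_l}_{e_{il}},\qquad e_{il}:=F_i\cap F_l .
\]
\end{lem}
\begin{proof}
Let $w_i$ be a bounded $H^1$ extension of $z_i$. The first estimate in \eqref{eq_seg} gives $\norm{(w_i-w_l)|_{F_i}}_{e_{il}}\lesssim G$. Put $y_i:=\lambda_i+\varepsilon$, $\theta_i:=y_i^{-1}/\sum_ly_l^{-1}$ and $w:=\sum_i\theta_iw_i$. Then
\[
\gr w=\sum_i\theta_i\gr w_i+\sum_{i<l}\theta_i\theta_l\Big(\frac{\gr\lambda_l}{y_l}-\frac{\gr\lambda_i}{y_i}\Big)(w_i-w_l).
\]
Since $\theta_i\theta_l(y_i^{-1}+y_l^{-1})\le(y_i+y_l)^{-1}$, the second estimate in \eqref{eq_seg} yields $\norm{w}_{1,T}\lesssim G$. On $F_i$ we have $w-z_i=\sum_{l\ne i}\theta_l(w_l-w_i)$ and $\nu^2\theta_l^2\le\varepsilon/y_l^2\le1/y_l$. This bounds the boundary term.
\end{proof}

The next lemma is the core of the argument. The operator $\mathcal P_e$ removes the part of a function near $e$ that its moments do not control, and it changes those moments only by a harmless amount.

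\begin{lem}\label{lem_ridge}
For each face $F$ and each ridge $e$ of $F$ there are a linear operator $\mathcal P_e$ and a seminorm $[\,\cdot\,]_e$ on $H^{1/2}(F)$, invariant under affine maps between pairs $(F,e)$, such that for all $z\in H^{1/2}(F)$
\begin{subequations}
\begin{gather}
[z]_e\lesssim\norm{z}_e,\qquad\text{and}\qquad [z]_e\lesssim\norm{z}_{1/2,F}\ \text{ if }\Pi_Fz=0,\label{ridge_a}\\
\norm{z-\mathcal P_ez}_e\lesssim[z]_e+\norm{z}_F,\qquad\norm{\mathcal P_e1}_e\lesssim1,\label{ridge_b}\\
\norm{\mathcal P_ez}_{1/2,F}+\sum_{e'\ne e}\norm{\mathcal P_ez}_{e'}+\norm{\gw(0,\mathcal P_ez)}_T\lesssim\norm{z}_{1/2,F}.\label{ridge_c}
\end{gather}
\end{subequations}
Here $e'$ runs over the other ridges of $F$, and $\mathcal P_ez$ is extended by zero to $\partial T$. For $d=2$ one can take $\mathcal P_e=0$.
\end{lem}
\begin{proof}
The proof is given in Appendix \ref{app_ridge}.
\end{proof}

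We now define the lifting. Let $\mu\in P_k(\wh F)$ have mean value $\bar\mu$, and set
\begin{equation}\label{eq_L}
\mathcal L\mu:=\bar\mu+z^0-z^1+z^2,
\end{equation}
where
\begin{itemize}
\item $z^0$ minimizes $\norm{z^0}_{1/2,\wh F}$ subject to $\Pi_{\wh F}z^0=\mu-\bar\mu$;
\item $z^1:=\sum_e\mathcal P_ez^0$;
\item $z^2$ minimizes $\norm{z^2}^2_{1/2,\wh F}+\sum_e\norm{z^2}_e^2$ subject to $\Pi_{\wh F}z^2=\Pi_{\wh F}z^1$.
\end{itemize}
The operator $\mathcal L$ is linear, it preserves constants, and $\Pi_{\wh F}\mathcal L\mu=\mu$.

\begin{thm}\label{thm_lift}
Let $(v,\mu)\in V(T)\times M(\partial T)$, and put $z|_F:=\mathcal L(\mu|_F)$ on each face. Then there are $w\in H^1(T)$ and $c\in\mathbb R$ such that $\Pi_Tw=v$ and
\begin{equation}\label{eq_lift}
\norm{w-c}_{1,T}+\sum_F\norm{z-c}_{1/2,F}+\nu\norm{z-w}_{\partial T}\lesssim\norm{\gw(v,\mu)}_T .
\end{equation}
\end{thm}
\begin{proof}
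Write $E:=\norm{\gw(v,\mu)}_T$. Let $w^*$ be given by Lemma \ref{lem_dual} with $\Gamma$ the set of all faces, and let $c$ be its mean value. After subtracting $c$ from $v$, $\mu$, $z$ and $w^*$, we may assume $c=0$ and $\norm{w^*}_{1,T}\lesssim E$.

\emph{Bounds on one face.} We have $|\bar\mu|\lesssim E$. The function $w^*|_F-\bar\mu$ competes with $z^0$, so $\norm{z^0}_{1/2,F}\lesssim E$. By \eqref{ridge_c},
\[
\norm{z^1}_{1/2,F}+\norm{\gw(0,z^1)}_T\lesssim E .
\]
If $d=2$, then $z^1=z^2=0$. If $d=3$, apply Lemma \ref{lem_dual} with $\Gamma=\{F\}$ to $(0,\Pi_Fz^1)$. The resulting function vanishes on the other faces, and its trace on $F$ competes with $z^2$. By \eqref{eq_comm}, the trace theorem and \eqref{eq_seg},
\begin{equation}\label{eq_z2}
\norm{z^2}_{1/2,F}+\sum_e\norm{z^2}_e\lesssim E .
\end{equation}
In particular $\norm{z}_{1/2,F}\lesssim E$.

\emph{Compatibility of two faces.} Put $\tilde z:=\bar\mu+z^0$ on each face. For any ridge $e$ of that face,
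\[
z=(I-\mathcal P_e)\tilde z+\Big(\bar\mu\,\mathcal P_e1-\sum_{e'\ne e}\mathcal P_{e'}z^0+z^2\Big).
\]
The bracket has $\norm{\cdot}_e$ norm $\lesssim E$ by \eqref{ridge_b}, \eqref{ridge_c} and \eqref{eq_z2}. Now let $e=F_i\cap F_l$, and indicate restrictions to faces by subscripts. The invariance of $\mathcal P_e$ and \eqref{ridge_b} give
\[
\norm{z_i-z_l}_e\lesssim[\tilde z_i-\tilde z_l]_e+E\le[\tilde z_i-w_i^*]_e+[w_i^*-w_l^*]_e+[w_l^*-\tilde z_l]_e+E .
\]
The first and third differences are orthogonal to $P_k$, so the second part of \eqref{ridge_a} applies to them. The middle one is bounded by the first part of \eqref{ridge_a} and by \eqref{eq_seg}. Hence $\norm{z_i-z_l}_e\lesssim E$.

\emph{Interior moments.} Lemma \ref{lem_glue} now provides $w^1$ with $\norm{w^1}_{1,T}+\nu\norm{z-w^1}_{\partial T}\lesssim E$. We have
\[
(v-\Pi_Tw^1,0)=(v,\mu)-(\Pi_Tw^1,\Pi_\partial z),
\]
so the weak gradient of this pair has norm $\lesssim E$ by \eqref{eq_comm} and \eqref{eq_soft}. Lemma \ref{lem_dual} with $\Gamma=\emptyset$ gives $w^2\in H_0^1(T)$ with $\Pi_Tw^2=v-\Pi_Tw^1$ and $\norm{w^2}_{1,T}\lesssim E$. Take $w:=w^1+w^2$.
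\end{proof}

\section{Two-level algorithm}\label{sec_alg}
\subsection{Algorithm definition}
Let $m:=2(k+d)$, and introduce the Chebyshev points $\tau_j:=(1-\cos(j\pi/m))/2$, $0\le j\le m$. For $1\le j\le m$ set $\Delta_j:=(\tau_{j-1},\tau_j)$ and
\begin{equation}\label{eq_sizes}
\omega_j:=|\Delta_j|\sim\frac{\min(j,m+1-j)}{m^2},\qquad\rho_j:=1-\tau_{j-1}\sim\frac{(m+1-j)^2}{m^2}.
\end{equation}
In collapsed coordinates, the boxes $\Delta_{j_1}\times\dots\times\Delta_{j_d}$ divide $\wh T$ into $m^d$ cells, indexed by $\bm j=(j_1,\dots,j_d)$. Each face is divided in the same way into $m^{d-1}$ subfaces. Every subface $\sigma$ is a side of one cell $\bm j(\sigma)$.

For a function $u$ that is constant on cells and a function $g$ that is constant on subfaces, define
\begin{equation}\label{eq_energy}
\mathcal E(u,g):=\sum_{i=1}^d\ \sum_{\bm j:\,j_i<m}c_{\bm j,i}\,(u_{\bm j+\bm e_i}-u_{\bm j})^2+m^2\sum_{\sigma\subset\partial\wh T}|\sigma|\,(g_\sigma-u_{\bm j(\sigma)})^2,
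\end{equation}
where
\[
c_{\bm j,i}:=\omega_{j_i}^{-2}\prod_{l=1}^d\omega_{j_l}\rho_{j_l}^{\beta_{il}} .
\]
Transport this subgrid to every element; the subfaces of neighbouring elements then match. Let $\we X_h$ be the space of pairs $x=(u,g)$ with one value per cell and one per subface, and with $g=0$ on $\partial\Omega$. The auxiliary form $\we a_h$ and its norm are given by
\[
\we a_h(x,x)=\norm{x}_{\we a}^2:=\sum_{T\in\mathcal T_h}a_Th_T^{d-2}\,\mathcal E(u|_T,g|_{\partial T}).
\]
This is a two-point finite volume scheme. Its matrix $\we A_h$ is a graph Laplacian with Dirichlet conditions, hence positive definite and diagonally dominant. It has $\lesssim N$ rows and at most $2d+1$ entries per row.

The prolongation $I_h:\we X_h\to X_h$ is $I_h(u,g):=(\Pi_Tu,\Pi_Fg)$ on each element and face. It does not depend on $\bm a$.

\begin{algorithm}\label{alg}
Fix $\eta\in[0,1)$ and start from $U^0=0$. For $n=0,1,\dots$, set $U:=U^n$ and perform the following steps.
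\begin{enumerate}
\item Smooth (optional): modify $U$ by any iteration that does not increase $\norm{U_h-U}_a$.
\item Solve: let $x^*\in\we X_h$ be defined by
\[
\we a_h(x^*,y)=b_h(I_hy)-a_h(U,I_hy),\quad\forall y\in\we X_h,
\]
and compute any $x$ with $\norm{x-x^*}_{\we a}\le\eta\norm{x^*}_{\we a}$.
\item Correct: put $Z:=I_hx$. If $Z=0$, set $U^{n+1}:=U$. Otherwise set
\[
U^{n+1}:=U+\frac{b_h(Z)-a_h(U,Z)}{a_h(Z,Z)}\,Z .
\]
\end{enumerate}
\end{algorithm}
The lifting $\mathcal L$ enters only the analysis and is never computed.

\subsection{Convergence analysis}
Let $\rho(t):=\rho_j$ on $\Delta_j$, so that $1-t\le\rho(t)\lesssim1-t+m^{-2}$. For $\beta\in\{0,1,2\}$ and $p\in P_m(0,1)$ we have the Marcinkiewicz inequality
\begin{equation}\label{eq_mz}
\sum_{j=1}^m\omega_j\rho_j^\beta\,\sup_{\Delta_j}p^2\lesssim\int_0^1(1-t)^\beta p^2\,dt .
\end{equation}
It follows from $\omega_j\sup_{\Delta_j}p^2\lesssim\int_{\Delta_j}(p^2+\omega_j^2p'^2)$ and two facts on doubling weights \cite{MT}: the Markov-Bernstein inequality holds, and weighted norms of polynomials change only by bounded factors when the weight is averaged over the intervals $\Delta_j$.

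\begin{lem}\label{lem_upper}
For any subgrid pair $(u,g)$ on $\wh T$, it holds $\norm{\gw(u,g)}_{\wh T}^2\lesssim\mathcal E(u,g)$.
\end{lem}
\begin{proof}
Let $\bm q\in\bm W(\wh T)$, and let $\Phi_{\bm j,i}$ be its flux from cell $\bm j$ to cell $\bm j+\bm e_i$. The divergence theorem on each cell gives
\[
(\gw(u,g),\bm q)_{\wh T}=\sum_{i,\bm j}(u_{\bm j+\bm e_i}-u_{\bm j})\Phi_{\bm j,i}+\sum_\sigma(g_\sigma-u_{\bm j(\sigma)})\int_\sigma\bm q\cdot\bm n .
\]
The second sum is at most $\mathcal E(u,g)^{1/2}m^{-1}\norm{\bm q}_{\partial\wh T}\lesssim\mathcal E(u,g)^{1/2}\norm{\bm q}_{\wh T}$.

For the first sum, let $t'$ collect the variables other than $t_i$, and let $p_i:=(B^{-1}\bm q)_i$. This polynomial has degree at most $m$ in each variable, and $\Phi_{\bm j,i}=\int(J/r_i)p_i\,dt'$ over the side $t_i=\tau_{j_i}$ of the box. The factor $J/r_i=(J\gamma_i)^{1/2}$ is a product of nonnegative powers of the $1-t_l$, so it is largest at the lower corner of the box. By the Cauchy-Schwarz inequality,
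\[
\frac{\Phi_{\bm j,i}^2}{c_{\bm j,i}}\le\omega_{j_i}\prod_l\rho_{j_l}^{\,l-1}\int p_i^2\,dt' .
\]
Sum over $\bm j$ and apply \eqref{eq_mz} in one variable at a time. This gives $\sum_{\bm j}\Phi_{\bm j,i}^2/c_{\bm j,i}\lesssim\int Jp_i^2\,dt\lesssim\norm{\bm q}^2_{\wh T}$, and the lemma follows.
\end{proof}

In the opposite direction we need to sample a function on the subgrid without changing its moments.

\begin{lem}\label{lem_S}
There is a linear map $S$ from $L^2(0,1)$ to the functions that are constant on each $\Delta_j$, with $S1=1$, such that
\begin{subequations}
\begin{align}
\int_0^1(S\phi)\,p&=\int_0^1\phi\,p,&&\forall p\in P_{k+d-1}(0,1),\label{S_a}\\
\int_0^1\rho^\beta(S\phi)^2&\lesssim\int_0^1\rho^\beta\phi^2,&&\beta=-1,0,1,\label{S_b}\\
\mathcal N_i(\phi)^2&\lesssim\int_0^1(1-t)^{i-1}\phi'^2,&&i=1,2,3,\quad\phi\in H^1(0,1).\label{S_c}
\end{align}
\end{subequations}
Here
\[
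\mathcal N_i(\phi)^2:=\sum_{j<m}\frac{\rho_j^{\,i-1}}{\omega_j}\big((S\phi)_{j+1}-(S\phi)_j\big)^2+m^2\big(\phi(0)-(S\phi)_1\big)^2,
\]
with the additional term $m^2(\phi(1)-(S\phi)_m)^2$ if $i=1$.
\end{lem}
\begin{proof}
The proof is given in Appendix \ref{app_S}.
\end{proof}

Let $\bm S$ denote the application of $S$ in every collapsed coordinate, on $\wh T$ or on a face. By \eqref{eq_box} it is well defined and continuous on $H^1(\wh T)$ and on $H^{1/2}(F)$. For $p\in P_k(\wh T)$ the product $pJ$ has degree at most $k+d-1$ in each variable, and likewise on faces. So \eqref{S_a} implies
\begin{equation}\label{eq_moments}
\Pi_{\wh T}\bm Sw=\Pi_{\wh T}w,\qquad\Pi_F\bm Sz=\Pi_Fz .
\end{equation}

\begin{lem}\label{lem_sample}
If $w\in H^1(\wh T)$ and $z|_F\in H^{1/2}(F)$ on each face, then
\[
\mathcal E(\bm Sw,\bm Sz)\lesssim\norm{w}_{1,\wh T}^2+\sum_F\norm{z}_{1/2,F}^2+\nu^2\norm{z-w}_{\partial\wh T}^2 .
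\]
\end{lem}
\begin{proof}
Since $\rho\lesssim1-t+m^{-2}$, the estimates \eqref{S_b} and \eqref{eq_box} give
\[
m^2\norm{\bm S(z-w|_F)}_F^2\lesssim m^2\norm{z-w}_F^2+\norm{z-w}_{1/2,F}^2 .
\]
We may therefore assume that $z$ is the trace of $w$. By density we may also assume that $w$ is smooth up to the boundary.

A subface transversal to the direction $t_i$ has measure $\lesssim\prod_{l\ne i}\omega_{j_l}\rho_{j_l}^{\beta_{il}}$. Apply \eqref{S_b} in the variables $t'$ other than $t_i$. The terms of \eqref{eq_energy} in direction $i$, including the boundary terms, are then bounded by a multiple of
\[
\int\prod_{l\ne i}\rho(t_l)^{\beta_{il}}\,\mathcal N_i(w)^2\,dt',
\]
where $\mathcal N_i$ acts in $t_i$. If $\beta_{il}\le0$, we may replace $\rho(t_l)$ by $1-t_l$ and conclude with \eqref{S_c} and \eqref{eq_grad}. The only positive exponent with $l\ne i$ is $\beta_{32}=1$, for $d=3$. In that case the replacement is still allowed where $1-t_2\ge\delta:=m^{-2}$.

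It remains to treat the layer $1-t_2<\delta$. Put $\phi_y:=w(t_1,1-y,\cdot)$ and
\[
Y(a,b)^2:=\delta\int_0^1\!\!\int_a^b\mathcal N_3(\phi_y)^2\,dy\,dt_1 .
\]
We know that $Y(\delta,1)\lesssim\norm{\gr w}_{\wh T}$, and we must bound $Y(0,\delta)$. Write $\norm{\cdot}$ for the norm of $L^2(0,1)$. By \eqref{S_b} and \eqref{S_c},
\[
\mathcal N_3(\phi)\lesssim m^2\norm\phi+m|\phi(0)|,\qquad \mathcal N_3(\phi)\lesssim\norm{(1-t)\phi'} .
\]
Moreover $\phi(0)^2=\int\phi^2-2\int(1-t)\phi\phi'$. Together these give, for $0<y\le 1$,
\[
\delta\,\mathcal N_3(\phi)^2\lesssim\norm\phi^2+\norm\phi\norm{(1-t)\phi'}\lesssim y^{-1}\norm\phi^2+y\norm{(1-t)\phi'}^2 .
\]
Apply this to $\phi=\phi_y-\phi_{2y}$, which satisfies $y^{-1}\norm\phi^2\le\int_y^{2y}\norm{\partial_s\phi_s}^2ds$. We obtain
\[
\delta\int_0^1\!\!\int_0^\delta\mathcal N_3(\phi_y-\phi_{2y})^2\,dy\,dt_1\lesssim\int\big(\gamma_2|\partial_2w|^2+\gamma_3|\partial_3w|^2\big)\,dt .
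\]
The triangle inequality and the substitution $y\mapsto2y$ now yield
\[
Y(0,\delta)\le C\norm{\gr w}_{\wh T}+2^{-1/2}\big(Y(0,\delta)+Y(\delta,2\delta)\big).
\]
Since $Y(0,\delta)$ is finite, it is $\lesssim\norm{\gr w}_{\wh T}$.
\end{proof}

We can now prove that the WG energy is uniformly equivalent to a quotient of the graph energy.

\begin{thm}\label{thm_equiv}
Under Assumption \ref{assum} there are constants $C_0$ and $C_1$, depending only on $d$ and on the shape regularity, such that for both types, every degree $k$ and every $Z\in X_h$,
\begin{equation}\label{eq_equiv}
\frac1{C_1\Lambda}\norm{Z}_a^2\le\min_{x\in\we X_h,\ I_hx=Z}\norm{x}_{\we a}^2\le C_0\norm{Z}_a^2 .
\end{equation}
\end{thm}
\begin{proof}
The left inequality follows from \eqref{eq_scale}, \eqref{eq_comm} and Lemma \ref{lem_upper}.

For the right one let $Z=(v,\mu)$. On each mesh face put $g:=\bm S\mathcal L\mu$. This definition involves only that face, so $g$ is single-valued and vanishes on $\partial\Omega$. On each element put $u:=\bm Sw$, with $w$ from Theorem \ref{thm_lift}. Then $I_h(u,g)=Z$ by \eqref{eq_moments}. The operator $\bm S$ preserves constants, and $\mathcal E$ is unchanged when one constant is subtracted from both arguments. So Lemma \ref{lem_sample}, applied to $(w-c,z-c)$, together with \eqref{eq_lift} and \eqref{eq_scale} gives
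\[
h_T^{d-2}\mathcal E(u|_T,g|_{\partial T})\lesssim\norm{\gw(v,\mu)}_T^2,\quad\forall T\in\mathcal T_h .
\]
Multiply by $a_T$ and sum over the elements.
\end{proof}

Let $A_h$ be the matrix of $a_h$ in any basis, and use the symbol $I_h$ also for the matrix of the prolongation.

\begin{thm}\label{thm_conv}
Let Assumption \ref{assum} hold and put $K:=C_0C_1\Lambda$. Then the spectral condition number satisfies
\begin{equation}\label{eq_cond}
\kappa\big(I_h\we A_h^{-1}I_h^TA_h\big)\le K,
\end{equation}
and the iterates of Algorithm \ref{alg} satisfy
\begin{equation}\label{eq_rate}
\norm{U_h-U^{n+1}}_a^2\le\Big(1-\frac{1-\eta^2}{K}\Big)\norm{U_h-U^n}_a^2 .
\end{equation}
The constant $K$ is independent of the element sizes, of $k$ and of the numbers $a_T$.
\end{thm}
\begin{proof}
For $0\neq E\in X_h$, define $x^*$ by $\we a_h(x^*,y)=a_h(E,I_hy)$ for all $y$. Choose first for $y$ the minimizer in \eqref{eq_equiv} with $Z=E$, and then $y=x^*$. This gives
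\[
C_0^{-1}\norm{E}_a^2\le\norm{x^*}_{\we a}^2\le C_1\Lambda\norm{E}_a^2 .
\]
Since $\norm{x^*}_{\we a}^2=a_h(I_h\we A_h^{-1}I_h^TA_hE,E)$, we obtain \eqref{eq_cond}.

Now let $E=U_h-U$ be the error after step 1; the case $E=0$ is trivial. The sine of the angle between $x$ and $x^*$ is at most $\eta$. Hence
\[
a_h(E,Z)^2=\we a_h(x^*,x)^2\ge(1-\eta^2)\norm{x^*}^2_{\we a}\norm{x}_{\we a}^2>0 .
\]
Step 3 lowers the squared error by $a_h(E,Z)^2/\norm{Z}_a^2$. As $\norm{Z}_a^2\le C_1\Lambda\norm{x}_{\we a}^2$, this is at least $(1-\eta^2)\norm{E}_a^2/K$.
\end{proof}

\begin{rem}
The inverse of the statically condensed matrix is the face block of $A_h^{-1}$. Hence the face block of $I_h\we A_h^{-1}I_h^T$ preconditions the condensed system with the same bound $K$. For piecewise constant $\bm a$, this is the Lagrange multiplier system of the hybridized RT or BDM method.
\end{rem}

\section{Computational cost}\label{sec_cost}
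We count exact arithmetic operations. On elements and faces we use the orthogonal Dubiner basis \cite{Dubiner,KS}, which on $\wh T$ reads
\[
\varphi_\alpha=\prod_{i=1}^d(1-t_i)^{n_{i-1}}\,Q_{\alpha_i}^{(2n_{i-1}+i-1)}(t_i),\qquad n_i=n_i(\alpha):=\alpha_1+\dots+\alpha_i .
\]
Here $Q_n^{(\beta)}$ is the orthogonal polynomial of degree $n$ for the weight $(1-t)^\beta$ on $(0,1)$.

\begin{lem}\label{lem_cost}
Let $\bm a$ be constant on each element. After a setup of $O(N\log^2(k+2))$ operations, each of $I_h$, $I_h^T$ and $A_h$ can be applied in $O(N\log^2(k+2))$ operations.
\end{lem}
\begin{proof}
The following univariate maps of size $O(m)$, and their transposes, cost $O(m\log^2m)$ operations \cite{BSS,BCS}: conversion from an orthogonal basis to monomials, multiplication by a given polynomial, multipoint evaluation, and multiplication by a Hankel matrix.

Summing over $\alpha_d,\dots,\alpha_1$ in turn, we convert a Dubiner expansion to monomials in $t$ with $O(m^{d-1})$ such maps. The transposed procedure turns the monomial moments of a function into its Dubiner moments. In each variable, the monomial moments of a polynomial are a Hankel product. Those of a piecewise constant function are a transposed evaluation at the points $\tau_j$. This settles $I_h$ and $I_h^T$. It also covers traces, multiplication by $x_l$ and differentiation, because $J\,\partial/\partial x_l$ is a combination of the $\partial_i$ with fixed polynomial coefficients.

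To apply $A_h$ it remains to invert the mass matrix of $\bm W(T)$. For Type 2 it is diagonal. For Type 1, the orthogonal complement of $[P_k(T)]^d$ in $\bm W(T)$ has the basis $(I-\Pi_T)(\bm x\varphi_\alpha)$, $|\alpha|=k$. The function $\varphi_\alpha$ has degree at most $n_i(\alpha)$ in $(x_1,\dots,x_i)$, and it is orthogonal to all polynomials of lower degree in these variables. So multiplication by an affine function changes each $n_i$ by at most one. The Gram matrix of the above basis therefore has a stencil of bounded width on the lattice of indices $(n_1,\dots,n_{d-1})$. For $d=2$ it is banded. For $d=3$, nested dissection \cite{George} factors it in $O(m^3)$ operations and solves with it in $O(m^2\log m)$.
\end{proof}

Spielman and Teng \cite{ST} proved the following. A symmetric, weakly diagonally dominant system with $n$ nonzero entries can be solved to relative energy error $\eta$ by a randomized algorithm in expected time $O(n\log^cn\,\log(1/\eta))$. Here $c$ is an absolute constant, and the bound does not depend on the size of the entries.

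\begin{thm}\label{thm_cost}
Let Assumption \ref{assum} hold, let $\bm a$ be constant on each element, and let the load vector be given. For $0<\mathrm{tol}<1/2$, an approximation $U$ with $\norm{U_h-U}_a\le\mathrm{tol}\,\norm{U_h}_a$ can be computed in an expected number of
\[
O\big(\Lambda\,N\log^c(N+2)\,\log(1/\mathrm{tol})\big)
\]
arithmetic operations. The exponent $c$ is absolute, and the hidden constant depends only on $d$ and on the shape regularity.
\end{thm}
\begin{proof}
Run Algorithm \ref{alg} without smoothing, with $\eta=1/2$, and with the solver of \cite{ST} in step 2. By \eqref{eq_rate}, $O(\Lambda\log(1/\mathrm{tol}))$ iterations suffice. The matrix $\we A_h$ has $O(N)$ explicitly given entries, and all other work is bounded by Lemma \ref{lem_cost}.
\end{proof}

\begin{rem}
Theorem \ref{thm_cost} says nothing about rounding errors. In floating point arithmetic one would replace the monomial conversions by ordinary sum factorization \cite{KS}, at a cost of $O(\nu N)$ per application. The choice $m=2(k+d)$ has not been optimized, and no numerical experiments are reported here.
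\end{rem}

\appendix
\section{Appendix: Proof of Lemma \ref{lem_ridge}}\label{app_ridge}
We begin with a Hardy inequality for functions with vanishing moments.

\begin{lem}\label{lem_hardy}
Let $\alpha,M\ge0$ be integers and $\delta^{-1}:=(M+1)(M+1+\alpha)$. If $\phi\in L^2(0,1)$ is orthogonal to $(1-y)^\alpha P_M(0,1)$, then
\[
\int_0^{1/2}\frac{\phi^2}{y+\delta}\,dy\lesssim|\phi|_{1/2,(0,1/2)}^2+\alpha\int_0^{1/2}\phi^2+\int_0^1\phi^2 .
\]
\end{lem}
\begin{proof}
For $1\le n\le n_*:=\lfloor M/2\rfloor+1$, define the Jackson polynomial $G_n\geq0$, of degree $2n-2\le M$, by
\[
G_n(\sin^2\theta)=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^4 .
\]
It satisfies $G_n(s)\le\min(1,(n^2s)^{-2})$ on $[0,1]$ and $G_n(s)\le(4s)^{2n}$ for $s\ge1$. Put $b:=\min(1,6n/\alpha)$, with $b=1$ if $\alpha=0$. Let $\eta_n:=b/n^2$ and $\psi_n(y):=(1-y)^\alpha G_n(y/b)$.

If $s=y/b>1$ and $y\le1$, then $b=6n/\alpha$, and
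\[
\psi_n(y)\le e^{-6ns}(4s)^{2n}\le e^{-2ns}\lesssim(n^2s)^{-2}.
\]
Thus $0\le\psi_n(y)\lesssim(1+y/\eta_n)^{-2}$ on $[0,1]$. Since $\alpha\eta_n\le6$, we also have $\psi_n\gtrsim1$ on $[0,\eta_n/12]$, so that $\int\psi_n\gtrsim\eta_n$. Now $\int\phi\psi_n=0$, and Jensen's inequality gives
\begin{equation}\label{eq_jensen}
\frac{\phi(y)^2}{\eta_n}\lesssim\int_0^1\frac{(\phi(y)-\phi(s))^2}{(\eta_n+s)^2}\,ds .
\end{equation}
The numbers $\eta_n$ decrease with ratios at most $4$, and $\eta_{n_*}\lesssim\delta$. If $y+\delta\le\eta_1$, we can therefore use \eqref{eq_jensen} with $\eta_n\sim y+\delta$, and then $\eta_n+s\gtrsim y+s$. For the other $y$ we have $(y+\delta)^{-1}\le1+\alpha$. Integration over $y\in(0,1/2)$ finishes the proof.
\end{proof}

If $d=2$ or $k=0$, take $\mathcal P_e:=0$ and $[z]_e:=\norm{z}_e$. Then only the second part of \eqref{ridge_a} needs a proof. It is trivial for $k=0$, and for $d=2$ it is Lemma \ref{lem_hardy} with $\alpha=0$ and $M=k$.

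From now on $d=3$ and $k\ge1$. On $F$ we use $y:=\lambda_e$ and the variable $\xi\in(0,1)$ for which the other two barycentric coordinates are $\xi(1-y)$ and $(1-\xi)(1-y)$. Let $L_j$ be the Legendre polynomials on $(0,1)$ with $L_j(1)=1$, and let $\ell_j:=\sqrt{2j+1}\,L_j$. We write
\[
z_j(y):=\int_0^1z(\xi,y)\ell_j(\xi)\,d\xi,\qquad\delta_j:=\frac1{\nu^2-j^2}\in[\varepsilon,1/3]\quad(0\le j\le k).
\]
Recall that $P_k(F)=\bigoplus_{j\le k}\ell_j(\xi)(1-y)^jP_{k-j}(0,1)$. The number $\delta_j$ is the smallest distance to $e$ that the $j$-th summand resolves.

The next estimate refines the computation in \cite{WH}. Face norms with degree-dependent weights of this kind also appear in \cite{SL}.

\begin{lem}\label{lem_trace}
For $z\in L^2(F)$, extended by zero, $\norm{\gw(0,z)}_T^2\lesssim\sum_{j\le k}\delta_j^{-1}\int_0^1z_j^2\,dy$.
\end{lem}
\begin{proof}
By \eqref{eq_scale} we may permute the vertices so that $F=F_3$ and $(\xi,y)=(t_1,t_2)$. Let $\varphi_{jl}$, $j\le l$, be the orthonormal Dubiner functions on $F$, with factor $\ell_j(\xi)$ and total degree $l$. For $\bm q\in\bm W(T)$, expand $p:=\bm q\cdot\bm n_F\in P_{k+1}(T)$ as
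\[
p=\sum_{j,l}\varphi_{jl}(t_1,t_2)(1-t_3)^lg_{jl}(t_3),\qquad\deg g_{jl}\le k+1-l .
\]
Then $\norm{p}_T^2=\sum_{j,l}\int(1-t)^{2l+2}g_{jl}^2$. The orthonormal polynomial of degree $n$ for the weight $(1-t)^\beta$ has squared value $2n+\beta+1$ at $t=0$. Hence
\[
g_{jl}(0)^2\le(k+2-l)(k+4+l)\int_0^1(1-t)^{2l+2}g_{jl}^2 .
\]
For $j\le l\le k$ the factor in front is $\lesssim\delta_j^{-1}$. Since $p|_F\in P_k(F)$, only these indices occur in $\langle z,p\rangle_F=\sum g_{jl}(0)\langle z,\varphi_{jl}\rangle_F$. The Cauchy-Schwarz and Bessel inequalities give the result.
\end{proof}

In the direction of the edge we use a reflection of the Legendre spectrum about the index $\nu$. For $\phi=\sum_jc_jL_j=\sum_j\phi_j\ell_j$, set
\[
R\phi:=\sum_{j\le k}c_j\,(L_j-\chi_jL_{2\nu-j}),\qquad\chi_j:=\min(1,j^2/\nu^2).
\]
Thus $R\phi$ depends only on the coefficients with $j\le k$, it leaves them unchanged, and $R1=1$. Define
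\[
\norm\phi_*^2:=\norm\phi_{1/2,(0,1)}^2+\int_0^1\Big(\frac1{\xi+\varepsilon}+\frac1{1-\xi+\varepsilon}\Big)\phi^2\,d\xi .
\]

\begin{lem}\label{lem_R}
The operator $R$ is bounded on $L^2(0,1)$ uniformly in $k$, and
\[
\norm{\phi-R\phi}_*\lesssim\norm\phi_{1/2,(0,1)},\qquad\norm{R\phi}_*^2\lesssim\sum_{j\le k}\delta_j^{-1}\phi_j^2 .
\]
\end{lem}
\begin{proof}
The $L^2$ bound holds because $\norm{L_{2\nu-j}}\le\norm{L_j}$. Put
\[
\norm\phi_{**}^2:=\norm{\phi'}^2+\nu^2\big(\phi(0)^2+\phi(1)^2\big).
\]
By Hardy's inequality, this norm dominates the $H^1$ norm of $\phi$ and the $L^2$ norms of $\phi/(\xi+\varepsilon)$ and $\phi/(1-\xi+\varepsilon)$. By interpolation with the $L^2$ bound, it suffices to prove for polynomials $\phi$ that
\begin{equation}\label{eq_R}
\norm{\phi-R\phi}_{**}\lesssim\norm{\phi'},\qquad\norm{R\phi}_{**}^2\lesssim\Theta^2:=\sum_{j\le k}\frac{\delta_j^{-2}c_j^2}{2j+1}.
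\end{equation}

Introduce the tails $s_l:=c_l+c_{l+2}+\cdots$. Then
\[
\phi(1)=s_0+s_1,\qquad\phi(0)=s_0-s_1,\qquad\norm{\phi'}^2=4\sum_{l\ge1}(2l-1)s_l^2 .
\]
Let $\sum'$ denote a sum over $j\equiv l\pmod2$. The tails $\tilde s_l$ of $R\phi$ vanish for $l>2\nu$, and
\begin{align}
\tilde s_l&=s_l-\sideset{}{'}\sum_{j\ge0}\chi_jc_j=\sideset{}{'}\sum_{j\le k}(1-\chi_j)c_j-\sideset{}{'}\sum_{j<l}c_j,&&0\le l\le\nu,\label{eq_tail1}\\
\tilde s_l&=-\sideset{}{'}\sum_{j\le i}\chi_jc_j,&&l=2\nu-i,\quad0\le i\le k.\label{eq_tail2}
\end{align}
With $\chi_{-1}=\chi_{-2}:=0$, summation by parts gives
\[
\sideset{}{'}\sum_{j\le i}\chi_jc_j=\sideset{}{'}\sum_{j\le i}(\chi_j-\chi_{j-2})s_j-\chi_is_{i+2}\qquad(i\equiv l\bmod 2).
\]
Here $0\le\chi_j-\chi_{j-2}\le4j/\nu^2$, and the difference vanishes for $j>\nu+1$. So the sum on the right is $O(\nu^{-1}\norm{\phi'})$. It follows that $|\tilde s_l-s_l|\lesssim\nu^{-1}\norm{\phi'}$ in \eqref{eq_tail1}, and $|\tilde s_l|\lesssim\chi_i|s_{i+2}|+\nu^{-1}\norm{\phi'}$ in \eqref{eq_tail2}. Since $\nu\chi_i^2\le i$, the first part of \eqref{eq_R} follows.

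For the second part, note that $1-\chi_j=\nu^{-2}\delta_j^{-1}$, whence $\sum_{j\le k}(1-\chi_j)|c_j|\le\Theta/\nu$. This bounds $\tilde s_0$ and $\tilde s_1$. The remaining sums in the last form of \eqref{eq_tail1} and in \eqref{eq_tail2} are controlled by the discrete Hardy inequality:
\[
\nu\sum_{i\le k}\Big(\sum_{j\le i}|c_j|\Big)^2\le4\nu\sum_{j\le k}(\nu-j)^2c_j^2\lesssim\Theta^2 .
\]
Hence $\sum_ll\,\tilde s_l^{\,2}\lesssim\Theta^2$, as required.
\end{proof}

In the direction normal to the edge we use an inversion. For $\phi\in H^{1/2}(0,\infty)$ and $\delta>0$, let
\[
\phi^{[\delta]}(y):=\phi\big(\max(y,\delta^2/y)\big).
\]
This function agrees with $\phi$ for $y\ge\delta$.

\begin{lem}\label{lem_fold}
With all norms taken on $(0,\infty)$, it holds
\[
|\phi-\phi^{[\delta]}|_{1/2}^2+\delta^{-1}\|\phi-\phi^{[\delta]}\|^2\lesssim|\phi|_{1/2}^2,\qquad
\int_0^\infty\frac{(\phi^{[\delta]})^2}{y}\,dy=2\int_\delta^\infty\frac{\phi^2}y\,dy .
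\]
\end{lem}
\begin{proof}
By scaling let $\delta=1$. The measures $dy/y$ and $dy\,ds/(y-s)^2$ are invariant under inversion. This gives the identity, and it bounds the part of $|\phi^{[1]}|_{1/2}^2$ in which both variables lie on the same side of $1$. In the mixed part, inverting the smaller variable produces the kernel $(ys-1)^{-2}$ on $(1,\infty)^2$, and there $ys-1\ge|y-s|$. Thus $|\phi^{[1]}|_{1/2}\le2|\phi|_{1/2}$.

Finally, let $\bar\phi$ be the mean of $\phi$ on $(0,1)$. By Jensen's inequality, both $\int_0^1(\phi-\bar\phi)^2$ and
\[
\int_0^1(\phi^{[1]}-\bar\phi)^2=\int_1^\infty(\phi-\bar\phi)^2y^{-2}\,dy
\]
are at most $|\phi|_{1/2}^2$.
\end{proof}

We are ready to construct $\mathcal P_e$. Fix a smooth function $0\le\vartheta\le1$ with $\vartheta=1$ on $[0,1/4]$ and $\vartheta=0$ on $[1/2,\infty)$. For $z\in H^{1/2}(F)$, regard $\zeta:=\vartheta(y)z$ as a function on $(0,1)\times(0,\infty)$, and define
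\begin{gather*}
D\zeta:=\sum_{j\le k}\ell_j(\xi)\big(\zeta_j-\zeta_j^{[\delta_j]}\big)(y),\qquad\mathcal P_ez:=(\zeta-R\zeta)+RD\zeta,\\
[z]_e^2:=\sum_{j\le k}\int_{\delta_j}^{1/2}\frac{z_j^2}{y}\,dy,
\end{gather*}
where $R$ acts in $\xi$. The function $\mathcal P_ez$ vanishes for $y\ge1/2$. Since $R$ preserves parity, these definitions do not depend on the orientation of $e$. They are therefore affine invariant.

For functions that vanish for $y\ge1/2$, the change of variables to $(\xi,y)$ is nondegenerate. The usual description of $H^{1/2}$ on a product domain then gives
\begin{equation}\label{eq_product}
\norm\zeta_{1/2,F}^2\sim\int_0^{1/2}\norm{\zeta(\cdot,y)}_{1/2,(0,1)}^2\,dy+\sum_{j\ge0}\norm{\zeta_j}_{1/2,(0,\infty)}^2 .
\end{equation}
In the same way, $\sum_j|z_j|^2_{1/2,(0,1/2)}\lesssim\norm{z}_{1/2,F}^2$ for every $z$.

\medskip\noindent\emph{Proof of \eqref{ridge_a}.} The first part holds because $\delta_j\ge\varepsilon$. If $\Pi_Fz=0$, then $z_j$ is orthogonal to $(1-y)^{j+1}P_{k-j}(0,1)$. Apply Lemma \ref{lem_hardy} with $\alpha=j+1$ and $M=k-j$, for which $\delta\sim\delta_j$. Summing over $j\le k$ and using \eqref{eq_box}, we get
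\[
[z]_e^2\lesssim\norm{z}_{1/2,F}^2+\nu\norm{z}_F^2 .
\]
The last term is bounded by the standard estimate $\norm{z-\Pi_Fz}_F\lesssim\nu^{-1/2}\norm{z}_{1/2,F}$ \cite{BS}.

\medskip\noindent\emph{Proof of \eqref{ridge_b}.} We have
\[
z-\mathcal P_ez=(1-\vartheta)z+R\sum_{j\le k}\ell_j\,\zeta_j^{[\delta_j]} .
\]
The first term vanishes for $y\le1/4$, so its $\norm\cdot_e$ norm is $\lesssim\norm z_F$. By the $L^2$ bound for $R$ and the identity in Lemma \ref{lem_fold}, the second term has $\norm\cdot_e$ norm $\lesssim[z]_e$. Next, $\mathcal P_e1=\vartheta-\vartheta^{[\varepsilon]}$ is bounded by $1$ and vanishes for $y\ge\varepsilon$. Hence $\norm{\mathcal P_e1}_e\lesssim1$.

\medskip\noindent\emph{Proof of \eqref{ridge_c}.} Lemma \ref{lem_fold} and \eqref{eq_product} give
\begin{equation}\label{eq_D}
\sum_{j\le k}\Big(\norm{(D\zeta)_j}_{1/2,(0,\infty)}^2+\delta_j^{-1}\int_0^\infty(D\zeta)_j^2\,dy\Big)\lesssim\norm{z}_{1/2,F}^2 .
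\end{equation}
Since $R$ acts only in $\xi$ and is bounded on $L^2$, it follows that
\[
\sum_{j\geq0}\norm{(\mathcal P_ez)_j}^2_{1/2,(0,\infty)}\lesssim\norm z_{1/2,F}^2 .
\]
Apply the first estimate of Lemma \ref{lem_R} to $\zeta(\cdot,y)$ and the second to $D\zeta(\cdot,y)$. With \eqref{eq_product} and \eqref{eq_D} this gives
\[
\int_0^{1/2}\norm{\mathcal P_ez(\cdot,y)}_*^2\,dy\lesssim\norm z_{1/2,F}^2 .
\]
These two bounds control $\norm{\mathcal P_ez}_{1/2,F}$, and the second also controls $\norm{\mathcal P_ez}_{e'}$ for $e'\ne e$. Finally, $(\mathcal P_ez)_j=(D\zeta)_j$ for $j\le k$. So Lemma \ref{lem_trace} and \eqref{eq_D} bound $\norm{\gw(0,\mathcal P_ez)}_T$. This completes the proof of Lemma \ref{lem_ridge}. \qed

\section{Appendix: Proof of Lemma \ref{lem_S}}\label{app_S}
The operator $S$ is dual to a histopolation (compare \cite{PKD}), which we build from an interpolating kernel of de la Vall\'ee Poussin type.

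Fix a smooth even function $\chi$ with $\chi=1$ on $[0,1/2]$, $\chi=0$ on $[3/2,\infty)$, and $\chi(s)+\chi(2-s)=1$ on $[0,2]$. Let $\theta_j:=j\pi/m$ and
\[
\Psi(\theta):=\frac1{2m}\sum_{l\in\mathbb Z}\chi(l/m)e^{\mathrm il\theta}.
\]
Since $\sum_{n}\chi(s+2n)=1$, we have $\Psi(0)=1$ and $\Psi(\theta_j)=0$ for $0<j<2m$. Testing with exponentials shows that $\sum_{j=0}^{2m-1}p(\theta_j)\Psi(\theta-\theta_j)=p(\theta)$ for every trigonometric polynomial $p$ of degree at most $m/2$. By Poisson summation, for $n\le2$ and any fixed $M$,
\begin{equation}\label{eq_decay}
|\Psi^{(n)}(\theta)|\lesssim m^n(1+m|\theta|)^{-M},\qquad|\theta|\le\pi .
\end{equation}
Below, $M$ denotes a fixed exponent that can be taken as large as needed.

With $t=(1-\cos\theta)/2$, define the polynomials $\psi_0(t):=\Psi(\theta)$, $\psi_m(t):=\Psi(\theta-\pi)$, and
\[
\psi_j(t):=\Psi(\theta-\theta_j)+\Psi(\theta+\theta_j),\qquad 0<j<m .
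\]
Then $\psi_j(\tau_l)$ equals $1$ for $l=j$ and $0$ otherwise, and $\sum_jp(\tau_j)\psi_j=p$ for all $p\in P_{k+d}(0,1)$. Set
\[
H_j:=\sum_{l\ge j}\psi_l,\qquad(S\phi)_j:=\int_0^1\phi\,H_j'\,dt,\qquad1\le j\le m .
\]
As $H_j(0)=0$ and $H_j(1)=1$, we have $S1=1$. For $p\in P_{k+d}(0,1)$, summation by parts gives
\[
\sum_j\big(p(\tau_j)-p(\tau_{j-1})\big)H_j=p-p(0).
\]
Hence $\int(S\phi)p'=\int\phi p'$, which is \eqref{S_a}.

Use $H_j=\sum_{l\ge j}\psi_l$ for $\theta\le\theta_j$, and $H_j=1-\sum_{l<j}\psi_l$ for $\theta>\theta_j$. Then \eqref{eq_decay} gives
\[
|\partial_\theta^nH_j|\lesssim m^n(1+m|\theta-\theta_j|)^{-M}\quad\text{on }[0,\pi],\qquad n=1,2 .
\]
Now $H_j'=2\partial_\theta H_j/\sin\theta$, and $\sin\theta\sim m\omega_l$ on $\Delta_l$ for $1<l<m$. On the two end intervals we use instead that $\partial_\theta H_j$ vanishes at $0$ and $\pi$. In all cases
\begin{equation}\label{eq_H}
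|H_j'|\lesssim\omega_l^{-1}(1+|j-l|)^{-M}\quad\text{on }\Delta_l .
\end{equation}
By \eqref{eq_sizes}, the ratios $\omega_j/\omega_l$ and $\rho_j/\rho_l$ are $\lesssim(1+|j-l|)^2$. Convolution with $(1+|j|)^{-M}$ is therefore bounded on $\ell^2$ with any of the weights $\omega_j^{\pm1}\rho_j^\beta$, $|\beta|\le2$. Together with \eqref{eq_H}, this proves \eqref{S_b}.

For \eqref{S_c}, let $\beta:=i-1$. For $1\le l<m$ put
\[
D_l:=(\tau_{l-1},\tau_{l+1}),\qquad o_l^2:=\omega_l\rho_l^{-\beta}\int_{D_l}(1-t)^\beta\phi'^2 .
\]
The root mean square oscillation of $\phi$ on $D_l$ is $\lesssim o_l$. For $l\le m-2$ this is Poincar\'e's inequality, since $1-t\sim\rho_l$ on $D_l$. For $l=m-1$ it follows from $\rho_l\sim\omega_l$ and Hardy's inequality $\inf_c\int_{D_l}(\phi-c)^2\lesssim\int_{D_l}(1-t)^2\phi'^2$.

Let $\bar\phi_j$ be the mean of $\phi$ on $\Delta_j$. Chaining the oscillations from $\Delta_j$ to $\Delta_l$ and using \eqref{eq_H}, we find
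\[
|(S\phi)_j-\bar\phi_j|=\Big|\int_0^1(\phi-\bar\phi_j)H_j'\Big|\lesssim\sum_l(1+|j-l|)^{-M}o_l .
\]
Moreover $|\bar\phi_{j+1}-\bar\phi_j|\lesssim o_j$ and $|\phi(0)-\bar\phi_1|\lesssim o_1$. If $\beta=0$, then also $|\phi(1)-\bar\phi_m|\lesssim o_{m-1}$. Since $m^2\sim\omega_1^{-1}=\omega_m^{-1}$, the convolution bound gives
\[
\mathcal N_i(\phi)^2\lesssim\sum_l\frac{\rho_l^\beta}{\omega_l}\,o_l^2\lesssim\int_0^1(1-t)^\beta\phi'^2 .
\]
This completes the proof of Lemma \ref{lem_S}. \qed

\end{document}
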